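# A sharp variance floor for platoon followers with fixed linear data-loss compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a platoon follower can track when the position of its predecessor arrives through a Bernoulli channel and the follower is not tuned to the arrival rate $p$. We consider all finite-order linear designs whose coefficients do not depend on $p$ and switch only with the outcome of the current transmission. Behind a deterministic predecessor with cruise speed $m_0$, the stationary variance of the tracking error is shown to be at least $m_0^2(1-Cp)/p^2$ whenever the design is mean square stable, where $C$ depends only on the design. Holding the last received position attains the leading term. Consequently, any such design that reaches zero stationary variance over a lossy channel is unstable below a positive arrival rate, whatever its order. The bound extends to each follower of a stable platoon whose channel is independent of those ahead of it. For motions generated by a linear model with spectrum on the unit circle, we also determine exactly what the packets must contain for one fixed receiver to recover the motion at all arrival rates.

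**Keywords:** Mean square stability; vehicle platoons; lossy channels; data-loss compensation; performance limitations.

## 1. Introduction

A vehicle that receives its predecessor's position over a wireless link needs a rule for the instants at which a packet is missing. It may hold the last measurement, extrapolate it, or freeze part of its controller. Such rules are a standard subject in Networked Control Systems (NCS) [11], and were compared numerically for platoons in [2]. Related work on platoons addresses stochastic string stability under packet losses [3, 4] or additive noise [5], and compensation by Kalman filtering [6].

Gordon, Vargas and Peters [1] placed a large class of linear compensation strategies in a single model and derived conditions for mean square stability (MSS). Their stable designs are of two types. Some drive the variance of the tracking error to zero, while others, such as holding the measurement, leave a residual variance. For a design of the first type, their computations show a minimum arrival rate below which MSS is lost [1, Section 5.1]. We ask whether this minimum is a defect of the particular strategy. Can one sufficiently elaborate design in their class track exactly on every channel? If not, can it at least improve substantially on holding when packets are scarce?

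The known limits for estimation over erasure channels suggest no obstacle. The Kalman filter with intermittent observations has a critical arrival rate [7, 8, 9], but this rate is zero for observable dynamics with spectrum on the unit circle, such as constant-speed motion. However, the Kalman gain depends on past losses, as do the gains of the jump estimators in [12]. The constant gains in [10] are computed from the arrival statistics. None of these results concerns a single design that must serve all rates, and we are not aware of an earlier lower bound for that problem that covers compensators of arbitrary order.

Throughout, a *fixed design* is a finite-order linear system whose matrices do not depend on the arrival rate and switch only with the current packet outcome. The main contributions are the following.

- For position-only packets and a deterministic predecessor with cruise speed $m_0$, we prove that a fixed design has stationary error variance at least $m_0^2(1-Cp)/p^2$ wherever it is MSS. Holding attains the leading term, and designs with zero mean error come arbitrarily close to it.
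- We deduce that every fixed design with zero stationary variance at some rate $p<1$ has a positive minimum arrival rate.
- We extend the variance bound to any follower of a stable platoon whose channel is independent of those ahead, and show that this independence cannot be dropped.
- For linear motion models with spectrum on the unit circle, we give a necessary and sufficient condition on the transmitted signals for a fixed receiver to work at all rates. When one exists, a constant-gain observer suffices.

The main tool is a comparison between the second moments at rate $p$ and the mean dynamics at rate $\sqrt p$. We derive it from the determinant inequality of Ostrowski and Taussky [14].

Section 2 states the problem, and Section 3 describes the error at the reception instants. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

### 1.1. Notation and preliminaries

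We write $\rho(M)$ for the spectral radius, $M^*$ for the conjugate transpose, and $|y|_P=(y^*Py)^{1/2}$ for $P\succeq0$. Under $E_p$, the variable $\tau$ is geometric on $\{1,2,\dots\}$, with mean $1/p$ and variance $(1-p)/p^2$. For a vector sequence $f(t)$, $t\ge1$, we set
$$\|f\|=\big(E_p|f(\tau)|_P^2\big)^{1/2},$$
where $p$ and $P$ will be clear from the context. The letter $K$ denotes constants that may change between lines and never depend on $p$ or $P$.

Let $\vartheta_1,\vartheta_2,\dots$ be i.i.d. Bernoulli variables with mean $p$. A pair $(A_0,A_1)$ of complex $n\times n$ matrices is *stable at $p$* if
$$\Phi_p=(1-p)\bar A_0\otimes A_0+p\bar A_1\otimes A_1$$
satisfies $\rho(\Phi_p)<1$. Equivalently, the products $A_{\vartheta_1}\cdots A_{\vartheta_j}$ decay exponentially in mean square [13]. By considering the all-loss event and the mean, stability implies
$$(1-p)\rho(A_0)^2<1,\qquad \rho(\alpha_p)<1,\qquad\text{where }\alpha_p=(1-p)A_0+pA_1 .$$
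A block triangular pair is stable if and only if its diagonal blocks are.

A nonzero rational function $f$ behaves like $\kappa p^\nu$ near zero, with $\kappa\neq0$ and $\nu$ an integer. Hence every rational function satisfies
$$|f(p)|\le K|f(\sqrt p)|^2\quad\text{for all small }p>0. \tag{1}$$
Finally, the Ostrowski–Taussky inequality [14] states that, for an $n\times n$ matrix $M$,
$$M+M^*\succ0\ \Longrightarrow\ \det(M+M^*)\le 2^n|\det M|. \tag{2}$$

## 2. Platooning setup

### 2.1. Followers with data loss

We use the model of [1]. Vehicle $i$ has position $y_i$, time headway $h_i$, and tracking error
$$\zeta_i(k)=y_{i-1}(k)-(1+h_i)y_i(k)+h_iy_i(k-1). \tag{3}$$
It receives $y_{i-1}(k)$ when $\theta_i(k)=1$, which has probability $p_i$. The vectors $(\theta_1(k),\dots,\theta_N(k))$ are i.i.d. in time, but their entries may be correlated. The leader's trajectory and the initial states are deterministic, and $y_0(k+1)-y_0(k)\to m_0$.

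Dropping the index and writing $y$ for the predecessor's position, a follower is described by
$$x(k+1)=Ax(k)+\theta(k)Bv(k),\qquad v=C_vx+D_vy,\qquad \zeta=C_\zeta x+y. \tag{4}$$
The state $x\in\mathbb R^n$ includes the plant, the controller and the compensation strategy. The follower's position is a linear function of $x$. The dimensions of $x$ and $v$ are arbitrary.

**Assumption 1.** The design is fixed, that is, the matrices in (4) do not depend on the arrival rate $p$.

This covers the strategies of [1] combined with any controller designed for ideal communication. It excludes gains scheduled on $p$, which [1] also allows.

Set $A_0=A$, $A_1=A+BC_v$ and $D=A_1-A_0$. As in [1], let
$$M_a(z)=pC_\zeta(zI-\alpha_p)^{-1}BD_v+1,\qquad M_b(z)=pC_v(zI-\alpha_p)^{-1}BD_v+D_v .$$

**Definition 1.** The design is *MSS at $p$* if
$$\rho(\Phi_p)<1,\qquad M_a(1)=0,\qquad M_b(1)=0. \tag{5}$$
The set of such $p\in(0,1]$ is denoted by $\mathcal S$.

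These are the conditions of [1, Section 4.1], because $\Phi_p=\alpha_p\otimes\alpha_p+p(1-p)D\otimes D$.

### 2.2. Problem statement

For $p\in\mathcal S$, the error variance behind the leader converges to a value $m_0^2V(p)$. We want to know how small $V(p)$ can be at low rates, and whether $V=0$ is compatible with $\mathcal S=(0,1]$.

## 3. Representation at the reception instants

One reception followed by $t-1$ losses has the transition matrix
$$X(t)=A_0^{t-1}A_1 .$$
When $(1-p)\rho(A_0)<1$, we define the rational matrix function
$$\Gamma(p)=I-E_pX(\tau)=\big(I-(1-p)A_0\big)^{-1}(I-\alpha_p). \tag{6}$$

**Lemma 1.** *Suppose $\mathcal S\ne\emptyset$, and let $c^\top=-C_\zeta$. Then $\mathcal S=\{p\in(0,1]:\rho(\Phi_p)<1\}$. Moreover, there is a vector $a$, independent of $p$, with $A_0a=a$ and $c^\top a=1$, such that the following holds for $p\in\mathcal S$ and*
$$e=\sum_{j\ge0}A_{\vartheta_1}\cdots A_{\vartheta_j}a .$$

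1. *If $y$ is deterministic and its increments tend to $m_0$, the mean and variance of $\zeta(k)$ converge to those of $m_0c^\top e$. Thus $V(p)=\operatorname{Var}(c^\top e)$.*
2. *With $\tau$ geometric and $e'$ a copy of $e$ independent of $\tau$,*
$$e=\tau a+X(\tau)e',\qquad Ee=p^{-1}\Gamma(p)^{-1}a. \tag{7}$$

**Proof.** See Appendix A.1.

A pair that is stable at arbitrarily small rates has $\rho(A_0)\le1$. By the Jordan form, the entries of $A_0^{t-1}$ and the sequences $1$ and $t$ are then combinations of finitely many sequences $\varphi_i(t)$ of two kinds. We attach a scale $\sigma_i$ to each.

- The *persistent* sequences are $t^j\lambda^t$, where $0\le j\le n$ and $\lambda$ is $1$ or an eigenvalue of $A_0$ of modulus one. Their scale is $\sigma_i=p^{-j}$.
- The *transient* sequences decay exponentially and are chosen orthonormal in $\ell^2$. Their scale is $\sigma_i=\sqrt p$.

**Lemma 2.** *Let $\rho(A_0)\le1$. For all small $p$, all $P\succeq0$, and all $f=\sum_i\varphi_if_i$ with scalar or vector coefficients $f_i$,*
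$$K^{-1}\sum_i\sigma_i^2|f_i|_P^2\le\|f\|^2\le K\sum_i\sigma_i^2|f_i|_P^2, \tag{8}$$
$$|E_{\sqrt p}f(\tau)|_P\le K\|f\|. \tag{9}$$

**Proof.** See Appendix A.2.

## 4. Limits of fixed compensation

For $f(t)=(I-X(t))u$, inequality (9) reads $|\Gamma(\sqrt p)u|_P\le K\|(I-X)u\|$. The next lemma reverses this inequality in every Lyapunov norm. By (1) and (2), the two quadratic forms have comparable determinants, so neither can be much larger than the other in any direction.

**Lemma 3.** *Let $(A_0,A_1)$ be a fixed complex pair that is stable at arbitrarily small rates. Let $p$ be any sufficiently small rate at which it is stable. Then $\Gamma(\sqrt p)$ is invertible. Moreover, whenever $P\succeq0$ and $W=P-E_p[X(\tau)^*PX(\tau)]\succeq0$,*
$$\|(I-X)u\|^2+|u|_W^2\le K\,|\Gamma(\sqrt p)u|_P^2\qquad\text{for all }u\in\mathbb C^n. \tag{10}$$

**Proof.** See Appendix A.3.

This restricts every internal signal of a fixed design.

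**Lemma 4.** *Suppose that $\mathcal S$ contains arbitrarily small rates, and fix $\ell\in\mathbb C^n$. For all small $p\in\mathcal S$,*
$$|E\,\ell^*e|\le Kp\operatorname{Var}(\ell^*e). \tag{11}$$

**Proof.** See Appendix A.4.

In particular, a signal $\ell^*e$ whose mean stays of order one, as a speed estimate should, has variance at least of order $1/p$. Our main result shows that extrapolating with such signals cannot reduce the leading term of the error variance.

**Theorem 1.** *For every design (4) satisfying Assumption 1, there is a constant $C\ge1$ such that*
$$V(p)\ge\frac{1-Cp}{p^2}\qquad\text{for all }p\in\mathcal S. \tag{12}$$

**Proof.** Only the rates in $\mathcal S'=\{p\in\mathcal S:V(p)\le p^{-2}\}$ matter, and rates bounded away from zero are covered by enlarging $C$. We may therefore assume that $\mathcal S'$ accumulates at zero, and consider small $p\in\mathcal S'$.

Expand $c^\top X(t)=\sum_i\varphi_i(t)\ell_i^*$, where the vectors $\ell_i$ do not depend on $p$. By (7),
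$$z:=c^\top e=\tau+\sum_i\varphi_i(\tau)\,\ell_i^*e' .$$
Given $e'$, the coefficient of $\varphi_i(\tau)$ in $z-Ez$ is $\ell_i^*e'+d_i$. Here $d_i$ is deterministic, and it vanishes unless $\varphi_i$ is $1$ or $t$. Applying (8) conditionally on $e'$ and averaging gives
$$\sigma_i^2\,E|\ell_i^*e'+d_i|^2\le KV(p)\le Kp^{-2}. \tag{13}$$
With $\mu_i=E\,\ell_i^*e$, the independence of $\tau$ and $e'$ yields
$$\operatorname{Cov}(z,\tau)=\operatorname{Var}\tau+\sum_i\mu_i\operatorname{Cov}(\varphi_i(\tau),\tau).$$
We show that each term of the sum is $O(1/p)$. The term with $\varphi_i=1$ is zero, and three cases remain.

*Case 1: $\varphi_i=t^j\lambda^t$ with $j\ge1$.* By (13), $\operatorname{Var}(\ell_i^*e)\le Kp^{2j-2}$, so Lemma 4 gives $|\mu_i|\le Kp^{2j-1}$. The covariance is $O(p^{-j-1})$ by the Cauchy–Schwarz inequality. The product is $O(p^{j-2})$.

*Case 2: $\varphi_i=\lambda^t$ with $|\lambda|=1$ and $\lambda\ne1$.* The same argument gives $|\mu_i|\le K/p$. Both $E_p\lambda^\tau$ and $E_p[\tau\lambda^\tau]$ are $O(p)$, so the covariance is $O(1)$.

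*Case 3: $\varphi_i$ is transient.* Both $E_p\varphi_i(\tau)$ and $E_p[\tau\varphi_i(\tau)]$ are $O(p)$, so the covariance is again $O(1)$. Since $d_i=0$, inequality (13) gives $|\mu_i|\le Kp^{-3/2}$ along $\mathcal S'$. By (7), $\mu_i$ is rational in $p$. Any pole at zero therefore has order at most one, and $\mu_i=O(1/p)$.

Thus $\operatorname{Cov}(z,\tau)=p^{-2}(1+O(p))$. Since $\operatorname{Var}\tau\le p^{-2}$,
$$V(p)\ge\frac{\operatorname{Cov}(z,\tau)^2}{\operatorname{Var}\tau}\ge\frac{1-Kp}{p^2}.\qquad\square$$

Section 5.1 shows that holding the last position gives $V(p)=(1-p)/p^2$ at all rates, so the leading term in (12) is sharp. Theorem 1 also explains the minimum arrival rate observed in [1].

**Corollary 1.** *Suppose that a fixed design has $V(p_1)=0$ for some $p_1\in\mathcal S$ with $p_1<1$. Then $\rho(\Phi_p)\ge1$ for every $p\in(0,1/C)$.*

**Proof.** Let $u$ be the mean of $e$ at rate $p_1$. Then $u=a+\alpha_{p_1}u$, so $a+A_\theta u-u=(\theta-p_1)Du$ for $\theta=0,1$. At any $p\in\mathcal S$, telescoping gives
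$$e-u=\sum_{j\ge0}(\vartheta_{j+1}-p_1)A_{\vartheta_1}\cdots A_{\vartheta_j}Du. \tag{14}$$
At $p=p_1$ the terms are orthogonal, and every binary word has positive probability. Hence $V(p_1)=0$ forces $c^\top A_{w_1}\cdots A_{w_j}Du=0$ for every word $w$, including the empty one.

By (14), $V$ then vanishes on all of $\mathcal S$. Theorem 1 gives $\mathcal S\subset[1/C,1]$, and the description of $\mathcal S$ in Lemma 1 completes the proof. $\square$

The corollary applies to all fixed designs for which $M_b$ has a double zero at $z=1$ at a rate in $\mathcal S\cap(0,1)$, since their variance converges to zero [1, Section 4]. The second-moment matrix of the whole platoon is block triangular, with $\Phi_{p_i}$ among its diagonal blocks. No choice of the other links or of their correlation can therefore remove this instability.

### 4.1. Followers further down the string

**Corollary 2.** *Suppose that followers $1,\dots,i$ have fixed designs, each MSS at its own rate, and that the process $\theta_i$ is independent of $(\theta_1,\dots,\theta_{i-1})$. Then*
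$$\liminf_{k\to\infty}\operatorname{Var}\zeta_i(k)\ge m_0^2\,\frac{1-C_ip_i}{p_i^2},$$
*where $C_i$ depends only on the design of follower $i$.*

**Proof.** The mean state of follower $j\le i$ obeys a stable time-invariant recursion driven by $Ey_{j-1}$. Suppose that the increments of $Ey_{j-1}$ tend to $m_0$. Then the increments of $Ey_j$ converge, and $E\zeta_j$ converges by Lemma 1. Taking increments in (3) shows that those of $Ey_j$ also tend to $m_0$. By induction, this holds for $Ey_{i-1}$.

By independence and linearity, $E[\zeta_i(k)\mid\theta_i]$ is the error of follower $i$ behind the deterministic trajectory $Ey_{i-1}$. Conditional expectation does not increase variance, so Lemma 1 and Theorem 1 give the claim. $\square$

### 4.2. Packets that carry several signals

We now ask what must be transmitted to remove the minimum rate. Let the predecessor's motion obey
$$\xi(k+1)=R\xi(k),\qquad \xi\in\mathbb R^d,$$
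and let each packet contain the vector $S\xi(k)$. A *fixed receiver* is a finite-order system
$$x(k+1)=A_{\theta(k)}x(k)+\theta(k)B_1S\xi(k),\qquad \hat\xi=Jx,$$
with matrices independent of $p$. It *recovers the motion at $p$* if $(A_0,A_1)$ is stable at $p$ and $E|\xi(k)-\hat\xi(k)|^2\to0$ for all initial conditions.

Let $Z$ be the nilpotent part of $R$. Thus $Z=R-\lambda I$ on the generalized eigenspace of each eigenvalue $\lambda$.

**Theorem 2.** *Suppose that all eigenvalues of $R$ have modulus one. The following are equivalent.*

1. *Some fixed receiver recovers the motion at arbitrarily small rates.*
2. *No nonzero $R$-invariant subspace $\mathcal V$ satisfies $S\mathcal V=SZ\mathcal V$.*
3. *For some constant matrix $L$, the observer*
$$x(k+1)=R\big[x(k)+\theta(k)LS(\xi(k)-x(k))\big],\qquad\hat\xi=x,$$
*recovers the motion at every $p\in(0,1]$.*

**Proof.** See Appendix A.5.

Condition 2 takes a simple form in two cases.

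*Polynomial motion.* If $R=I+Z$, the condition holds exactly when $S$ is injective. Indeed, injectivity turns $S\mathcal V=SZ\mathcal V$ into $\mathcal V=Z\mathcal V$, which forces $\mathcal V=0$. Conversely, a nonzero $u\in\ker S$ gives the violating subspace $\operatorname{span}\{Z^ju:j\ge0\}$. At cruise speed, each packet must therefore determine both position and speed. Under constant acceleration it must determine the acceleration too.

*Scalar packets.* If $S$ is a row and $(R,S)$ is observable, the condition holds exactly when $Z=0$. For $Z=0$ it reduces to observability. For $Z\neq0$, observability gives $SZ\mathbb R^d\ne0$, so $\mathcal V=\mathbb R^d$ violates it. Constants and sinusoids can thus be recovered at all rates from one signal, whereas ramps cannot.

## 5. Examples

All examples are computed in closed form. We use the plant $g/(z-1)$ from the simulations in [1], and a superscript $+$ denotes the next instant.

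Given a prediction $\hat y$ of $y$ based on earlier packets, the controller can impose $y_i^+=(\hat y^++hy_i)/(1+h)$. Then $\zeta=y-\hat y$, and the only additional mode is the stable mode $h/(1+h)$. In each fixed design below, a constant input has an equilibrium with $v=0$ and $\zeta=0$. The two zero conditions in (5) therefore hold at every stable rate.

### 5.1. Designs that attain the floor

Let $s$ hold the last received position, and let $r$ average the increments between received positions:
$$s^+=s+\theta(y-s),\qquad r^+=r+\varepsilon\theta(y-s-r),\qquad 0<\varepsilon\le1 .$$
Here $A_0=I$, and $A_1$ is triangular with diagonal $(0,1-\varepsilon)$, so $\mathcal S=(0,1]$. In steady state,
$$y-s=m_0\tau_0,\qquad r=m_0\varepsilon\sum_{j\ge1}(1-\varepsilon)^{j-1}\tau_j,$$
with independent geometric $\tau_j$. This gives the following statistics.

| Prediction | Stationary mean of $\zeta$ | $V(p)$ |
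|---|---|---|
| $\hat y=s$ | $m_0/p$ | $(1-p)/p^2$ |
| $\hat y=s+r$ | $0$ | $\frac{2}{2-\varepsilon}\,(1-p)/p^2$ |

The first design attains (12) with $C=1$. The second tracks ramps exactly under ideal communication and has zero mean error at every rate. Its variance approaches that of the first as $\varepsilon\to0$.

### 5.2. Extrapolation

Consider a speed estimate $u$ with a fixed gain $\beta\in(0,2)$:
$$u^+=u+\beta\theta(y-\hat y),\qquad \hat y^+=\hat y+\theta(y-\hat y)+u^+ .$$
On a ramp, the speed error is multiplied by $1-\beta\tau$ from one reception to the next. Between receptions, the position error grows linearly. The design is therefore stable exactly when
$$E_p(1-\beta\tau)^2=1-\frac{2\beta}p+\frac{\beta^2(2-p)}{p^2}<1 .$$
Thus $\mathcal S=(2\beta/(2+\beta),1]$, and $V=0$ on this set. The minimum rate in Corollary 1 can be arbitrarily small, and $C$ cannot be chosen uniformly over designs.

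Both restrictions in the definition of a fixed design are needed. The scheduled gain $\beta=p$ gives $V=0$ at every rate. One bit of channel memory also suffices. With the gain $\beta=\theta(k-1)$, the error on an exact ramp vanishes after the first two consecutive receptions. Until then it grows at most linearly, and the waiting time has an exponential tail. Hence $E\zeta(k)^2\to0$ for every $p>0$. This rule lies outside (4) because it multiplies the current packet by a past channel outcome.

### 5.3. Correlated channels

Let $\theta_1=\theta_2=\theta$. Follower 1 uses $y_1^+=y_1+\varepsilon\theta(y_0-y_1)$ with $0<\varepsilon<1$, and follower 2 uses the holding design of Section 5.1. Both are MSS at all rates.

The error $\zeta_2$ equals the most recent jump of $y_1$. In steady state this jump is $m_0\varepsilon\sum_{j\ge1}(1-\varepsilon)^{j-1}\tau_j$, so
$$\lim_{k\to\infty}\operatorname{Var}\zeta_2(k)=\frac{\varepsilon}{2-\varepsilon}\cdot\frac{m_0^2(1-p)}{p^2}.$$
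Corollary 2 therefore fails without its independence assumption.

## 6. Conclusions and future work

We determined the leading term of the smallest stationary error variance that a fixed linear design can achieve at low arrival rates from position-only packets. Behind a cruising leader it equals $m_0^2/p^2$, the value obtained by holding. Within this class, exact tracking over a lossy channel always comes with a positive minimum arrival rate. The limitation can be avoided by tuning to the rate, by letting a gain depend on the previous packet outcome, or by transmitting the speed together with the position.

Our analysis assumes losses that are independent in time, and it does not address string stability. Extending the bound to Markov channels and estimating $C$ from the matrices of a design remain open.

## Appendix A

Throughout the appendix, $q=\sqrt p$. The successes of $(\vartheta_j)$ occur at the indices $\tau_0,\ \tau_0+\tau_1,\dots$, where the $\tau_j$ are independent and geometric. We put
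$$Y_0=I,\qquad Y_j=X(\tau_0)\cdots X(\tau_{j-1}).$$
The $Y_j$ form a subsequence of the products $A_{\vartheta_1}\cdots A_{\vartheta_k}$. Hence $\sum_jE|Y_j|^2<\infty$ at every stable rate.

### A.1. Proof of Lemma 1

Take one $p\in\mathcal S$ and set $a=p(I-\alpha_p)^{-1}BD_v$. By (5), $C_va+D_v=0$ and $c^\top a=1$. Also,
$$a=\alpha_pa+pBD_v=A_0a+pB(C_va+D_v)=A_0a .$$
The three resulting identities do not involve $p$, and they imply $(I-\alpha_{p'})a=p'BD_v$ for every $p'$. Hence both zero conditions in (5) hold at every stable rate.

The vector $e(k)=ay(k)-x(k)$ satisfies
$$e(k+1)=A_{\theta(k)}e(k)+a\,[y(k+1)-y(k)],\qquad \zeta(k)=c^\top e(k).$$
Solve this recursion and replace $\theta(k-j)$ by $\vartheta_j$, which preserves the law of $e(k)$. The products decay exponentially in mean square, and the increments of $y$ are bounded and tend to $m_0$. The resulting vectors therefore converge in mean square to $m_0e$, which proves the first statement.

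Since $A_0a=a$, grouping the terms of $e$ between successes gives $e=\sum_j\tau_jY_ja$. Separating the first term gives the recursion in (7), and taking expectations gives the mean. $\square$

### A.2. Proof of Lemma 2

Applying the scalar estimates to each coordinate of $P^{1/2}f$ reduces the claim to the scalar case. Consider the Gram matrix of the normalized sequences $\varphi_i/\sigma_i$ under $E_p$, as $p\to0$.

For two persistent sequences, the entry is $E_p[(p\tau)^{j+j'}(\lambda\bar\lambda')^\tau]$. It tends to $(j+j')!$ if $\lambda=\lambda'$. Otherwise it tends to zero, because $\sum_tt^{j+j'}z^t$ is a rational function whose only pole is $z=1$.

For two transient sequences, the entry is $\sum_t(1-p)^{t-1}\varphi_i(t)\bar\varphi_{i'}(t)$, which tends to $\delta_{ii'}$. The mixed entries are $O(\sqrt p)$.

The limit is block diagonal. Its blocks are an identity matrix and moment matrices of the exponential distribution, so it is positive definite. This proves (8).

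For a persistent sequence, $|E_q\varphi_i|\le Kq^{-j}\le K\sigma_i$. For a transient one, $|E_q\varphi_i|\le q\sum_t|\varphi_i(t)|\le K\sigma_i$. Together with (8), these bounds give (9). $\square$

### A.3. Proof of Lemma 3

Since $\rho(A_0)\le1$, the function $\Gamma$ is defined on $(0,1]$. Its determinant is rational, and it is nonzero at every stable rate by (6). Hence $\Gamma(q)$ is invertible for small $p$.

The matrix $P_1=\sum_jE[Y_j^*Y_j]\succ0$ satisfies $P_1-E_p[X^*P_1X]=I$. Replacing $P$ by $P+\eta P_1$ and letting $\eta\downarrow0$, we may assume $P\succ0$. We then use coordinates in which $P=I$. This changes neither $\det\Gamma$ nor the constants of Lemma 2, which are uniform in $P$.

In these coordinates $W=I-E_p[X^*X]$, and therefore
$$Q:=E_p[(I-X)^*(I-X)]+W=\Gamma(p)+\Gamma(p)^* .$$
By (9), $\Gamma(q)^*\Gamma(q)\preceq K_1Q$. In particular, $Q\succ0$. Applying (2), and then (1) to $\det\Gamma$, gives
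$$\det Q\le2^n|\det\Gamma(p)|\le K_2|\det\Gamma(q)|^2 .$$
The eigenvalues of $Q^{-1/2}\Gamma(q)^*\Gamma(q)Q^{-1/2}$ are thus at most $K_1$, and their product is at least $1/K_2$. Each of them is therefore at least $1/(K_2K_1^{n-1})$. Hence
$$Q\preceq K_2K_1^{n-1}\,\Gamma(q)^*\Gamma(q),$$
which is (10). $\square$

### A.4. Proof of Lemma 4

Take $P=\sum_jE[Y_j^*\ell\ell^*Y_j]$, for which $W=\ell\ell^*$. Let $\mu=Ee$ and
$$g(t)=ta-(I-X(t))\mu .$$
By (7), $E_pg(\tau)=0$ and $e-\mu=\sum_jY_jg(\tau_j)$. The terms of this series are martingale differences, so
$$\operatorname{Var}(\ell^*e)=\|g\|^2 .$$

Since $E_qg(\tau)=a/q-\Gamma(q)\mu$, inequality (9) gives $|\Gamma(q)\mu|_P\le|a|_P/q+K\|g\|$. Using $E_p\tau^2\ge p^{-2}$ and then Lemma 3, we obtain
$$\frac{|a|_P}{p}\le\|g\|+\|(I-X)\mu\|\le K\|g\|+K\frac{|a|_P}{\sqrt p}.$$
For small $p$, the last term is at most half of the left side. Hence
$$|a|_P^2\le Kp^2\operatorname{Var}(\ell^*e). \tag{15}$$

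Now consider the rational function $f(p)=\ell^*\Gamma(p)^{-1}a$. Lemma 3 with $u=\Gamma(q)^{-1}a$ gives $|f(q)|^2=|u|_W^2\le K|a|_P^2$. Combining (7), (1) and (15),
$$|E\,\ell^*e|=\frac{|f(p)|}p\le\frac{K|f(q)|^2}p\le Kp\operatorname{Var}(\ell^*e).\qquad\square$$

### A.5. Proof of Theorem 2

Statement 3 clearly implies statement 1.

*Statement 1 implies statement 2.* We first find a copy of $R$ inside the receiver, in the spirit of the internal model principle [15]. Let $p_1<1$ be a rate at which the motion is recovered. The spectra of $R$ and $\alpha_{p_1}$ are disjoint, so there is a solution $\Pi$ of
$$\Pi R=\alpha_{p_1}\Pi+p_1B_1S .$$
Put $\Omega=D\Pi+B_1S$ and $\tilde x=x-\Pi\xi$. Then $\tilde x^+=A_\theta\tilde x+(\theta-p_1)\Omega\xi$. Starting from $\tilde x(0)=0$, orthogonality gives
$$E|\xi(k)-\hat\xi(k)|^2=|(I-J\Pi)\xi(k)|^2+p_1(1-p_1)\sum_{j<k}E\big|JA_{\vartheta_1}\cdots A_{\vartheta_j}\Omega\,\xi(k-1-j)\big|^2 .$$

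As $R$ has no eigenvalue inside the unit circle, $MR^k\to0$ implies $M=0$. Therefore $J\Pi=I$, and the range of $\Omega$ lies in
$$\mathcal U=\{u:JA_{w_1}\cdots A_{w_j}u=0\text{ for all binary words }w,\ j\ge0\}.$$
This subspace is invariant under $A_0$ and $A_1$ and lies in $\ker J$. Passing to the quotient by $\mathcal U$ preserves stability, so we may assume $\Omega=0$. Then $\Pi$ is injective, $A_0\Pi=\Pi R$, and $D\Pi=-B_1S$.

Suppose that $\mathcal V$ violates statement 2. Complexify it and identify it with its image under $\Pi$. Then $A_0=R$ on $\mathcal V$, and
$$D\mathcal V=DZ\mathcal V. \tag{16}$$
For a small stable rate $p$, take $P=P_1$ from Appendix A.3 and define the norm $|w|_\circ=(E_p|A_0^{\tau-1}w|_P^2)^{1/2}$. We claim that every generalized eigenvector $u\in\mathcal V$ satisfies
$$|DZu|_\circ\le Kp\,|Du|_\circ. \tag{17}$$

Let $\lambda$ be the eigenvalue of $u$. Dividing $A_0$ and $A_1$ by $\lambda$ multiplies $X(t)$, $D$ and $Z$ by scalars of modulus one. This affects neither stability nor any of the norms, so we may assume $\lambda=1$. Then $(X(t)-I)u=f(t)+g(t)$, where
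$$f(t)=\sum_{j\ge1}\binom tjZ^ju,\qquad g(t)=A_0^{t-1}Du .$$
The vector $Z^ju$ is a fixed linear combination of the coefficients of $t^i$, $i\ge j$, in the polynomial $f$. By (8),
$$|Z^ju|_P\le Kp^j\|f\|\qquad(j\ge1). \tag{18}$$
It follows that $|E_qf|_P\le K\sqrt p\,\|f\|$. Lemma 3 and (9) now give
$$\|f\|\le\|g\|+K|E_q(f+g)|_P\le K\|g\|+K\sqrt p\,\|f\| .$$
Thus $\|f\|\le K\|g\|=K|Du|_\circ$ for small $p$.

Next, $A_0^{t-1}DZu=X(t)Zu-A_0^tZu$. Using $E_p[X^*PX]\preceq P$ and (18),
$$|DZu|_\circ\le|Zu|_P+K\sum_{j\ge0}p^{-j}|Z^{j+1}u|_P\le Kp\|f\|,$$
where the sum is finite because $Z$ is nilpotent. This proves (17).

Choose a basis $u_1,\dots,u_r$ of $\mathcal V$ consisting of generalized eigenvectors. By (16), each $Du_i$ is a combination of the vectors $DZu_j$, with coefficients independent of $p$. Hence (17) gives
$$\max_i|Du_i|_\circ\le Kp\max_i|Du_i|_\circ .$$
Taking $p$ small shows that $D\mathcal V=0$. Both $A_0$ and $A_1$ then act as $R$ on $\mathcal V\neq0$, which contradicts stability.

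*Statement 2 implies statement 3.* Set $\mathcal V_0=\mathbb R^d$. Let $\mathcal V_{j+1}$ be the largest $R$-invariant subspace of $\mathcal V_j$ whose image under $S$ lies in $SZ\mathcal V_j$. Since $Z$ is a polynomial in $R$, this subspace contains $Z\mathcal V_j$, and so $S\mathcal V_{j+1}=SZ\mathcal V_j$. By statement 2, the chain decreases strictly until it reaches zero.

The map $Z$ vanishes on $\mathcal V_j/\mathcal V_{j+1}$. The map $R_j$ induced there by $R$ is thus diagonalizable with eigenvalues of modulus one, so it is orthogonal for a suitable inner product. The induced map
$$S_j:\mathcal V_j/\mathcal V_{j+1}\to S\mathcal V_j/S\mathcal V_{j+1}$$
is onto, and $(R_j,S_j)$ is observable by the maximality of $\mathcal V_{j+1}$. Let $L_j$ be the right inverse of $S_j$ with range $(\ker S_j)^\perp$. Then $I-L_jS_j$ is the orthogonal projection onto $\ker S_j$, as in Kaczmarz's method.

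On a complement of $S\mathcal V_{j+1}$ in $S\mathcal V_j$, define $L$ as a linear lift of $L_j$ with values in $\mathcal V_j$. Do this for every $j$, and extend $L$ by zero on a complement of $S\mathcal V_0$. The error matrices of the observer, $R$ and $R(I-LS)$, then preserve the chain. Their diagonal blocks are $R_j$ and $R_j(I-L_jS_j)$, and both have norm at most one.

If $d$ applications of the second block preserve the norm of $u$, then $u,R_ju,\dots,R_j^{d-1}u$ all lie in $\ker S_j$. Observability gives $u=0$. A run of $d$ receptions is therefore a strict contraction on each block, and it has probability $p^d>0$. Every diagonal block is thus stable at every $p\in(0,1]$, and so is the observer. $\square$
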